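# ON THE STABILITY UNDER H-CONVERGENCE OF THE OPTIMALITY CONDITIONS FOR CONTROL PROBLEMS IN THE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the first order optimality conditions for the control of a diffusion matrix pass to $H$-limits. The matrix takes values in a compact set $K$ which is stable under homogenization, and the derivative of the cost is continuous from the weak to the strong topology. In dimension two, if $K$ is invariant by rotations, the answer is yes, for any number of states and even if the conditions hold only approximately. In dimension at least three the answer is no, already for one state, whenever $K$ is invariant by rotations and its extreme conductivities have a large enough ratio and are eigenvalues of one matrix of $K$. It is also no in dimension two for some anisotropic order intervals. In both cases, exact solutions of the optimality system of a fixed least squares problem $H$-converge to a design which violates the conditions almost everywhere in a ball.

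**Key words.** control in the coefficients, optimality conditions, $H$-convergence, convex integration

**AMS subject classifications.** 49K20, 49J45, 35B27

## 1. Introduction

Let $\Omega\subset\mathbf R^N$, $N\ge2$, be open and bounded. We study the problem

$$\min_{A\in M(\Omega)}J(y_1,\dots,y_k),\tag{1.1}$$

where, for given $f_i\in H^{-1}(\Omega)$,

$$-\operatorname{div}A\nabla y_i=f_i\ \text{ in }\Omega,\qquad y_i\in H^1_0(\Omega).\tag{1.2}$$

The set $M(\Omega)$ of designs consists of the measurable functions with values in a compact set $K$ of symmetric positive definite matrices. It is assumed closed for the $H$-convergence. Casado-Díaz, Couce-Calvo, and Martín-Gómez [4] proved that every solution of (1.1) satisfies

$$\int_\Omega H:C\,dx\le0\quad\text{for every admissible direction }H,\tag{1.3}$$

where $C$ is the matrix (3.1) formed with the states and the adjoint states. We call *critical* any design which satisfies (1.3). They also proposed to use admissible directions in a descent method.

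Condition (1.3) comes from variations which are small in $L^\infty$, whereas a sequence of designs produced by such a method is only known to be compact for the $H$-convergence. This raises the question of the present paper: *is an $H$-limit of critical, or almost critical, designs critical?* One cannot pass to the limit directly, because $C$ is a product of weakly convergent gradients and the admissible directions depend on the oscillating design. The answer turns out to depend on the dimension and on the symmetry of $K$.

The paper is organized as follows.

In section 3 we introduce a residual $\mathcal R(A)\ge0$ which vanishes exactly at the critical designs.

In section 4 we assume that $N=2$, that $K$ is invariant by rotations, and that $J'$ is continuous from the weak to the strong topology. Theorem 4.1 shows that every $H$-limit of a sequence with $\mathcal R(A_l)\to0$ is critical. The number of states and the contrast are arbitrary, and $K$ need not be convex or smooth.

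In section 5 we show that neither hypothesis on $N$ and $K$ can be removed, even for $k=1$. For $N\ge3$ we take any $K$ invariant by rotations whose extreme conductivities are eigenvalues of one matrix and have a large enough ratio. This includes the mixtures in fixed proportions of two sufficiently different isotropic materials. For $N=2$ we take certain anisotropic order intervals. Consider a region free of sources and observations, and a matrix field which satisfies the optimality conditions outside it. Inside, it only has to be smooth, to have intermediate conductivities, and to have state and adjoint gradients which are uniformly transversal. Theorem 5.1 shows that its states and fluxes are weak limits of those of *exactly* critical designs. Thus the optimality conditions are completely lost in the limit in that region.

In section 6 we give three applications. A descent method has only critical $H$-limits in the setting of section 4. In the settings of section 5 there is a least squares identification problem with bounded data whose critical set is not $H$-closed. Finally, some contrast is necessary for this failure.

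Optimality conditions for (1.1) go back to Murat and Tartar [14], [18], and algorithms based on them can be found in [2], [3]. The convergence of an algorithm for an energy cost was studied in [19], and limits of stationary points of perturbed topology optimization problems in [6]. To our knowledge, the stability of (1.3) under $H$-convergence has not been considered.

The closest results concern critical points of variational integrals. Müller and Šverák [13] and Székelyhidi [17] constructed wild critical points, for integrands designed for that purpose. Here the system is imposed by the control problem. On the positive side, Hirsch, Mooney, and Tione [10] proved regularity for the minimal surface system in two variables, and Guerra and Tione [9] studied stationary points of conformally invariant polyconvex energies. Energies of that type correspond here to a definite matrix $C$, whereas the optimality system is in general of saddle type.

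Section 4 shares with [10] the use of the solutions as coordinates, and it uses an argument of Šverák [16] on Young measures. Section 5 combines self-repeating laminations, as in [15], with the Baire category form of convex integration [11], [5].

## 2. Notation

We denote by $\mathcal M^s_N$ the symmetric matrices of order $N$ and by $e_1,\dots,e_N$ the standard basis. We write $A:B=\operatorname{tr}(A^TB)$ and $\xi\otimes\eta=\xi\eta^T$. In dimension two, $\operatorname{adj}A$ is the adjugate of $A$ and $R$ is the rotation of angle $\pi/2$.

The number $\alpha>0$ is the least eigenvalue of the elements of $K$. We say that $K$ is *invariant by rotations* if $QBQ^T\in K$ for all $B\in K$ and $Q\in SO(N)$.

The functional $J:H^1_0(\Omega)^k\to\mathbf R$ is Fréchet differentiable. We always assume that $J'$ maps weakly convergent sequences into strongly convergent ones. This holds for linear functionals and for $\sum_i\int_{\Omega'}|y_i-z_i|^2dx$, $\Omega'\subset\Omega$.

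We use freely the basic properties of $H$-convergence and the div-curl lemma [2], [18], as well as Young measures and measurable selections. Integration with respect to a probability measure is denoted by $\langle\cdot\rangle$.

## 3. Critical designs

For a design $A$, the adjoint states $p_i\in H^1_0(\Omega)$ and the matrix $C$ are defined by

$$-\operatorname{div}A\nabla p_i=\partial_iJ(y_1,\dots,y_k),\qquad C=\frac12\sum_{i=1}^k(\nabla y_i\otimes\nabla p_i+\nabla p_i\otimes\nabla y_i).\tag{3.1}$$

Following [4], the admissible directions at $A$ form the weak-$*$ closure of the set of a.e. limits of $(A_\varepsilon-A)/\varepsilon$, where $A_\varepsilon\in M(\Omega)$ and $\|A_\varepsilon-A\|_\infty=O(\varepsilon)$.

For $A,B\in K$, $|\xi|=1$, and $t\in[0,1]$, the laminate

$$A_t=A+t(B-A)-t(1-t)\frac{(B-A)\xi\otimes(B-A)\xi}{((1-t)B+tA)\xi\cdot\xi}\tag{3.2}$$

belongs to $K$. Uniformly in $A,B,\xi$ we have $A_t=A+tH(A,B,\xi)+O(t^2)$, where

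$$H(A,B,\xi)=B-A-\frac{(B-A)\xi\otimes(B-A)\xi}{B\xi\cdot\xi}.$$

**DEFINITION 3.1.** *For $A\in K$ and $C\in\mathcal M_N^s$ we set*

$$g(A,C)=\max_{B\in K,\ |\xi|=1}C:H(A,B,\xi).$$

*The residual of a design $A$ is $\mathcal R(A)=\int_\Omega g(A,C)\,dx$, with $C$ given by (3.1).*

The function $g$ is continuous and nonnegative. The next proposition is essentially contained in [4] and [7].

**PROPOSITION 3.2.**

(i) *$g(A,C)=0$ if and only if there is $c$ such that $C:(B-A)\le c|B-A|^2$ for all $B\in K$.*

(ii) *If $C$ has a nonpositive eigenvalue, then $g(A,C)=0$ if and only if $C:(B-A)\le0$ for all $B\in K$.*

(iii) *A design $A$ is critical if and only if $\mathcal R(A)=0$.*

*Proof.* The equality $g(A,C)=0$ means that $C:(B-A)\le C\zeta\cdot\zeta/(B\xi\cdot\xi)$ for all $B$ and $\xi$, where $\zeta=(B-A)\xi$. This gives the inequality in (i) with $c=|C|/\alpha$. For the converse, apply that inequality to $A_t$ and let $t\to0$.

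For (ii), choose $\xi$ so that $\zeta$ is zero or an eigenvector of $C$ with nonpositive eigenvalue.

If $A$ is critical, measurable maximizers $B(x),\xi(x)$ in the definition of $g$ give an admissible direction, and hence $\mathcal R(A)=0$. If $\mathcal R(A)=0$, then (i) gives $C:H\le0$ a.e. for every a.e. limit $H$ of the quotients $(A_\varepsilon-A)/\varepsilon$, and (1.3) follows. □

## 4. Invariance by rotations in dimension two

**THEOREM 4.1.** *Assume that $N=2$ and that $K$ is invariant by rotations. If $A_l\in M(\Omega)$ $H$-converges to $A$ and $\mathcal R(A_l)\to0$, then $A$ is critical. In particular, the set of critical designs is compact for the $H$-convergence.*

We first write the condition $g=0$ as an inequality involving the determinant.

**LEMMA 4.2.** *Let $N=2$, $A\in K$, and $C=\sigma\,e\otimes e+\sigma^*e^*\otimes e^*$, where $\sigma,\sigma^*\in\mathbf R$, $e,e^*\neq0$, and $Ae\cdot e^*=0$. Set $m=\sigma Ae\cdot e$ and $m^*=\sigma^*Ae^*\cdot e^*$. Then $g(A,C)=0$ if and only if*

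$$(m-m^*)\frac{Be\cdot e}{Ae\cdot e}\le m-m^*\frac{\det B}{\det A}\qquad\forall B\in K.\tag{4.1}$$

*Proof.* Put $\Delta=B-A$, $x=Be\cdot e/Ae\cdot e$, and $x^*=Be^*\cdot e^*/Ae^*\cdot e^*$. Then

$$C:\Delta=m(x-1)+m^*(x^*-1),\qquad\frac{\det\Delta}{\det A}=\frac{\det B}{\det A}-x-x^*+1.$$

So (4.1) is the inequality $C:\Delta+m^*\det\Delta/\det A\le0$. It implies $g(A,C)=0$ by Proposition 3.2(i).

Conversely, we have $\Delta C\Delta=(C:\Delta)\Delta-\det\Delta\,\operatorname{adj}C$ and $\operatorname{adj}C\,e\cdot e=m^*Ae\cdot e/\det A$. Therefore

$$C:H\Big(A,B,\frac e{|e|}\Big)=\frac1x\Big(C:\Delta+m^*\frac{\det\Delta}{\det A}\Big),$$

and $g(A,C)=0$ implies (4.1). □

The following proposition is the main step.

**PROPOSITION 4.3.** *Assume that $N=2$ and that $K$ is invariant by rotations. Let $A\in K$ and $C\in\mathcal M^s_2$. Let $\nu$ be a probability measure on the pairs $(B,P)\in K\times\mathbf R^{2\times2}$, with finite second moments, such that*

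$$\langle P\rangle=I,\quad\langle BP\rangle=\langle P^TBP\rangle=A,\quad\langle\det P\rangle=1,\quad\langle\det(BP)\rangle=\det A.\tag{4.2}$$

*If $\det P\ge0$ and $g(B,PCP^T)=0$ on the support $S$ of $\nu$, then $g(A,C)=0$.*

*Proof.* The case $C=0$ is trivial. Suppose that $C=\pm\xi\otimes\xi$, and let $\lambda$ be the greatest (sign $+$) or the least (sign $-$) eigenvalue of the elements of $K$. Proposition 3.2(ii) and the invariance by rotations give $BP\xi=\lambda P\xi$ on $S$. Integrating, we get $A\xi=\lambda\xi$, and so $g(A,C)=0$.

In the remaining case we can normalize $\det C=\epsilon\in\{1,-1\}$. Let $\sigma$ be the sign of $C$ if $\epsilon=1$, and $\sigma=-1$ if $\epsilon=-1$. For $a>0$ define

$$\varphi_a(s)=\sigma(a-\epsilon s/a).$$

*Step 1. The condition at one point.* Take $(B,P)\in S$ with $\det P>0$, and set

$$\tilde B=P^TBP/\det P,\qquad d=\det B=\det\tilde B.$$

By simultaneous diagonalization there is a basis $\xi,\xi^*$ such that

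$$\det(\xi,\xi^*)=1,\qquad C=\sigma(\xi\otimes\xi+\epsilon\,\xi^*\otimes\xi^*),\qquad\tilde B\xi\cdot\xi^*=0.\tag{4.3}$$

Put $a=\tilde B\xi\cdot\xi$ and $a^*=\tilde B\xi^*\cdot\xi^*=d/a$. We may assume $\epsilon\varphi_a(d)\ge0$. This is automatic if $\epsilon=-1$, and if $\epsilon=1$ it is achieved by replacing $(\xi,\xi^*)$ with $(\xi^*,-\xi)$ when necessary.

Apply Lemma 4.2 to $B$ and $PCP^T$ with $e=P\xi$ and $e^*=P\xi^*$. This gives

$$\varphi_a(d)\,\frac{\hat Be\cdot e}{Be\cdot e}\le\varphi_a(\det\hat B)\qquad\forall\hat B\in K,$$

with equality for $\hat B=B$. Set $\mu=\varphi_a(d)|e|^2/(Be\cdot e)$. By the invariance by rotations,

$$\mu\hat B\le\varphi_a(\det\hat B)\,I\quad\forall\hat B\in K,\qquad\mu BP\xi=\varphi_a(d)P\xi.\tag{4.4}$$

Let $b$ be the greatest eigenvalue of $B$ if $\epsilon=1$, and the least if $\epsilon=-1$. Since $\epsilon\mu\ge0$, we have $\mu b=\varphi_a(d)$.

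*Step 2. Comparison of two points.* Let primes refer to a second point of $S$ with $\det P'>0$. By (4.4),

$$\mu b=\varphi_a(d),\quad\mu b'\le\varphi_a(d'),\quad\mu'b'=\varphi_{a'}(d'),\quad\mu'b\le\varphi_{a'}(d).\tag{4.5}$$

All these numbers are nonnegative if $\epsilon=1$, and all are negative if $\epsilon=-1$. Multiplying, we obtain in both cases

$$0\le\epsilon\big[\varphi_a(d')\varphi_{a'}(d)-\varphi_a(d)\varphi_{a'}(d')\big]=-(d-d')\Big(\frac a{a'}-\frac{a'}a\Big).$$

Thus $a>a'$ implies $d\le d'$, and hence $a^*<a'^*$. So $(a-a')(a^*-a'^*)\le0$, with equality only if $a=a'$.

By (4.3) the two bases are related by $\xi=c\xi'+s\xi'^*$ and $\xi^*=-\epsilon s\xi'+c\xi'^*$, with $c^2+\epsilon s^2=1$. Computing in the basis $\xi,\xi^*$, we find

$$\begin{aligned}\det(\tilde B-\tilde B')&=aa^*+a'a'^*-a(s^2a'+c^2a'^*)-a^*(c^2a'+s^2a'^*)\\&=(a-a')(a^*-a'^*)-s^2\varphi_a(d)\varphi_{a'}(d')\le0.\end{aligned}\tag{4.6}$$

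*Step 3. Equality holds in (4.6).* Consider on $S\times S$ the continuous function

$$Q=\det P\,\det(B'P')+\det P'\,\det(BP)-\operatorname{adj}(P^TBP):(P'^TB'P').$$

If $\det P$ and $\det P'$ are positive, then $Q=\det P\det P'\det(\tilde B-\tilde B')\le0$. If one of them vanishes, only the last term remains, and again $Q\le0$. By (4.2), the integral of $Q$ for $\nu\otimes\nu$ is $2\det A-\operatorname{adj}A:A=0$. Hence $Q=0$ on $S\times S$.

Since $S$ contains points with $\det P'>0$, it follows that $P=0$ at the points of $S$ where $\det P=0$.

At the other points, (4.6) shows that $a$ is constant, and then (4.5) shows that $\mu$ is constant. Moreover, $s=0$ for any two points at which $\varphi_a(d)\ne0$. Where $\varphi_a(d)=0$ we have $\epsilon=1$ and $a=a^*$, so that any rotation of the basis is allowed in Step 1. We can therefore use the same basis $\xi,\xi^*$ at all points.

*Step 4. Averaging.* From (4.3) we have $\tilde B\xi^*=a^*R\xi$. Since $P^TRP=(\det P)R$, this reads $BP\xi^*=a^*RP\xi$. The equality in (4.4) then becomes

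$$\mu BP\xi=\sigma\big(aP\xi-\epsilon R^TBP\xi^*\big).$$

This relation is linear in $(P,BP)$, has constant coefficients, and holds on all of $S$. Integrating it gives

$$\mu A\xi=\sigma(a\xi-\epsilon R^TA\xi^*).$$

On the other hand, $A=\langle P^TBP\rangle$ and $\langle\det P\rangle=1$ give $A\xi\cdot\xi^*=0$ and $A\xi\cdot\xi=a$. Hence $A\xi^*=(\det A/a)R\xi$, and so $\mu A\xi=\varphi_a(\det A)\xi$. With the inequality in (4.4), we conclude that

$$\varphi_a(\det A)\frac{\hat B\xi\cdot\xi}{A\xi\cdot\xi}=\mu\frac{\hat B\xi\cdot\xi}{|\xi|^2}\le\varphi_a(\det\hat B)\qquad\forall\hat B\in K.$$

This is (4.1) for $A$ and $C$, with $e=\xi$ and $e^*=\xi^*$. □

*Proof of Theorem 4.1.* The states of $A_l$ converge weakly to those of $A$. By the hypothesis on $J'$, the right-hand sides of the adjoint equations converge strongly. So the adjoint states and all the fluxes also converge weakly to those of $A$.

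Fix a disc $O\subset\Omega$. Let $u^i_l$, $i=1,2$, solve $\operatorname{div}A_l\nabla u_l^i=0$ in $O$, with $u_l^i=x_i$ on $\partial O$, and let $U_l$ be the matrix with columns $\nabla u^1_l,\nabla u_l^2$. Define $u^i$ and $U$ in the same way from $A$. We use two known facts.

- For measurable, bounded, uniformly elliptic symmetric coefficients in a disc, the solutions with these boundary data have a positive Jacobian determinant a.e. [1]. Thus $\det U_l>0$ and $\det U>0$ a.e.
- The sequence $U_l$ is bounded in $L^q_{loc}(O)$ for some $q>2$ [12].

By the div-curl lemma, $U_l^TA_lU_l$, $\det U_l$, and $\det(A_lU_l)$ converge in distributions to $U^TAU$, $\det U$, and $\det(AU)$. By the second fact, the convergence is also weak in $L^1_{loc}$.

Along a subsequence, let $\nu_x$ be the joint Young measure of $A_l$, $U_l$, and the gradients of all the states and adjoint states. Denote its first two variables by $B$ and $PU(x)$. Then, for a.e. $x$, (4.2) holds with $A=A(x)$, and $\det P\ge0$ on the support.

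Let $v_l$ be one of the states or adjoint states, $v$ its limit, and $V$ the corresponding variable of $\nu_x$. Apply the div-curl lemma to the energy density of $v_l-c_1u^1_l-c_2u_l^2$, where $c\in\mathbf Q^2$. By lower semicontinuity, for a.e. $x$,

$$\big\langle B(V-PUc)\cdot(V-PUc)\big\rangle\le A(\nabla v-Uc)\cdot(\nabla v-Uc).$$

By continuity this holds for all $c\in\mathbf R^2$. The choice $c=U(x)^{-1}\nabla v(x)$ gives $V=P\nabla v(x)$ on the support of $\nu_x$.

Consequently the matrices $C_l$ associated with $A_l$ are represented by $PC(x)P^T$. Since $g(A_l,C_l)\to0$ in $L^1(\Omega)$, we have $g(B,PC(x)P^T)=0$ on the support of $\nu_x$. Proposition 4.3 gives $g(A,C)=0$ a.e. in $O$, and $O$ is arbitrary. □

## 5. Limits of critical designs which are not critical

In this section $k=1$, and we write $f,y,p$. The matrix $C$ then has a nonpositive eigenvalue. By Proposition 3.2, $A$ is critical if and only if

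$$A\nabla y\cdot\nabla p=\max_{B\in K}B\nabla y\cdot\nabla p\quad\text{a.e. in }\Omega.\tag{5.1}$$

We consider two types of control sets. In both of them $A_-=\alpha I\le B\le A_+$ for all $B\in K$.

**(I)** $N\ge3$, $A_+=\beta I$, the set $K$ is invariant by rotations, and some matrix of $K$ has both $\alpha$ and $\beta$ as eigenvalues.

**(II)** $N=2$, $A_+=\operatorname{diag}(\gamma,\beta)$, and $K=\{B:A_-\le B\le A_+\}$.

Sets of type (I) include the interval $\alpha I\le B\le\beta I$ and the polycrystals of a given crystal. They also include the mixtures of two isotropic materials in fixed proportions, for which $\alpha$ and $\beta$ are the harmonic and arithmetic means.

For $0<\eta<1$, we say that $K$ is *$\eta$-wide* if

$$\beta\ge1/\eta,\qquad\alpha\beta\le\eta,\qquad\text{and, for type (II),}\quad\alpha\gamma\ge1/\eta.$$

For type (I), a suitable multiple of $K$ is $\eta$-wide as soon as $\beta/\alpha\ge\eta^{-3}$.

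**THEOREM 5.1.** *For every $\delta\in(0,1)$ there is $\eta>0$, depending only on $\delta$ and $N$, with the following property. Let $K$ be $\eta$-wide, of type* (I) *or* (II). *Let $\omega\subset\Omega$ be open, and assume that $f=0$ in $\omega$ and that $J(v+\phi)=J(v)$ for all $v\in H^1_0(\Omega)$ and $\phi\in H^1_0(\omega)$. Let $A\in L^\infty(\Omega,\mathcal M_N^s)$, with state $y$ and adjoint state $p$, satisfy:*

(a) *a.e. in $\Omega\setminus\omega$, $A\in K$ and the equality in (5.1) holds;*

(b) *in $\omega$, $A$ is smooth, $\delta I\le A\le\delta^{-1}I$, and $|\nabla y\cdot\nabla p|<(1-\delta)|\nabla y||\nabla p|$.*

*Then there are critical designs $A_l\in M(\Omega)$, equal to $A$ outside $\omega$, which $H$-converge to a design $A^*$ such that*

$$A^*\nabla y=A\nabla y,\qquad A^*\nabla p=A\nabla p.$$

*The design $A^*$ has state $y$ and adjoint state $p$, and it violates (5.1) at almost every point of $\omega$.*

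The proof has two parts. We first show that the values of gradients and fluxes allowed by (b) can be reached from arbitrarily small values by successive laminations with layers satisfying (5.1). We then turn these laminations into exact solutions.

We work with pairs $Z=(E,D)$ of $N\times2$ matrices, which stand for $(\nabla y,\nabla p)$ and $(A\nabla y,A\nabla p)$. We write $z_i=(E_i,D_i)$ for the columns, $G(Z)=E^TD$, and

$$\begin{aligned}\mathcal Z&=\{Z:G(Z)\text{ is symmetric and positive definite}\},\\\mathcal K&=\{(E,BE):B\in K,\ BE_1\cdot E_2=\max_{B'\in K}B'E_1\cdot E_2\},\\\Lambda_n&=\{(n\otimes a,L):a\in\mathbf R^2,\ L^Tn=0\},\qquad|n|=1.\end{aligned}$$

Neighborhoods are always taken relative to $\mathcal Z$. The set $\mathcal K$ is closed and contains $0$. The map $G$ is affine along the directions of $\Lambda_n$. Given $n$, the superscript $\tau$ denotes the projection on $n^\perp$, and $j=(j_1,j_2)=D^Tn$.

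**LEMMA 5.2.** *For each unit vector $n$ there is a continuous map $\pi_n:\mathcal Z\to\mathcal K$ such that $\pi_nZ-Z\in\Lambda_n$ and $\pi_nZ$ depends only on $(E^\tau,j)$. It commutes with the multiplication of each column $z_i$ by a positive number.*

*Proof.* For $z=(e,d)\in\mathbf R^N\times\mathbf R^N$ write $j=d\cdot n$. Let $L_\pm z=(e_\pm,A_\pm e_\pm)$ be determined by $e_\pm^\tau=e^\tau$ and $A_\pm e_\pm\cdot n=j$. Explicitly,

$$\begin{aligned}L_-z&=(e^\tau+\alpha^{-1}jn,\ jn+\alpha e^\tau),\\L_+z&=(e^\tau+(aj-b\cdot e^\tau)n,\ jn+jb+ce^\tau).\end{aligned}\tag{5.2}$$

Here $a=1/(A_+n\cdot n)$ and $b=a(A_+n)^\tau$, while $c=\beta$ for type (I) and $c=a\beta\gamma$ for type (II). The bilinear form

$$q(z,z')=(A_+-A_-)e_+\cdot e'_-=(\alpha^{-1}-a)jj'+b\cdot(je'^\tau+j'e^\tau)+(c-\alpha)e^\tau\cdot e'^\tau$$

is symmetric. Moreover, $q(z,z)$ is the difference of the values at $A_+$ and $A_-$ of

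$$A\mapsto\min_{x\in\mathbf R}\{A(e^\tau+xn)\cdot(e^\tau+xn)-2jx\}.$$

So $q(z,z)>0$ unless $e^\tau=0$ and $j=0$, which cannot happen if $e\cdot d>0$.

For $Z\in\mathcal Z$ we define $\pi_nZ=(\hat E,\hat D)$, with columns $\hat z_1,\hat z_2$, by

$$\rho=\Big(\frac{q(z_1,z_1)}{q(z_2,z_2)}\Big)^{1/2},\qquad\hat z_1\pm\rho\hat z_2=L_\pm(z_1\pm\rho z_2).\tag{5.3}$$

Only the inclusion $\pi_nZ\in\mathcal K$ needs a proof. Put $u=\hat E_1+\rho\hat E_2$, $v=\hat E_1-\rho\hat E_2$, and $\Delta=A_+-A_-$. Then

$$\Delta u\cdot v=q(z_1+\rho z_2,z_1-\rho z_2)=0.\tag{5.4}$$

Hence there is $B\in K$ with $Bu=A_+u$ and $Bv=A_-v$. For type (I) we rotate the matrix with eigenvalues $\alpha$ and $\beta$. For type (II) we take $B=A_-+\Delta u\otimes\Delta u/(\Delta u\cdot u)$, or $B=A_-$ if $u=0$. Then $\hat D=B\hat E$, and for every $B'\in K$,

$$4\rho B'\hat E_1\cdot\hat E_2=B'u\cdot u-B'v\cdot v\le A_+u\cdot u-A_-v\cdot v=4\rho B\hat E_1\cdot\hat E_2.\qquad\square$$

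For $0\le t<1$ we define the lamination map

$$S_{n,t}Z=(1-t)Z+t\pi_nZ.$$

It sends $\mathcal Z$ into $\mathcal Z$. Since $\pi_nS_{n,t}=\pi_n$, its inverse is $Z\mapsto Z+\frac t{1-t}(Z-\pi_nZ)$, and so it is an open map. For $V\subset\mathcal Z$, let $\mathcal S(V)$ be the union of the images of $V$ under all finite compositions of these maps.

Fix one of the two types. For $Z,Z^*\in\mathcal Z$ we write $Z\succ Z^*$ if the following holds: for every neighborhood $V^*$ of $Z^*$ there are a neighborhood $V$ of $Z$ and $\eta>0$ such that $V\subset\mathcal S(V^*)$ whenever $K$ is $\eta$-wide. This relation is reflexive and transitive. For fixed $Z$, the set of such $Z^*$ is closed in $\mathcal Z$.

Let $\mathcal Z_0$ be the compact set of the pairs $(E,E)$ with $E^TE=I$.

**LEMMA 5.3.** *For every $Z\in\mathcal Z$ there are $\varepsilon\in(0,1/2)$ and $Z_0\in\mathcal Z_0$ such that $Z\succ\varepsilon Z_0$.*

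*Proof. Step 1. Three elementary moves.* Suppose that, as $\eta\to0$, there are numbers $\kappa\to0^+$ such that $\kappa\pi_n$ converges uniformly near $Z$ to a continuous map $Y$. The normal $n$ may depend on the point. The formula for the inverse of $S_{n,t}$, with $t/(1-t)=s\kappa$, shows that

$$Z\succ Z-sY(Z)\quad\text{for every }s>0\text{ such that }Z-sY(Z)\in\mathcal Z.$$

Put $j^\pm=j_1\pm\rho j_2$ and $e^\pm=E_1^\tau\pm\rho E_2^\tau$. As long as $a,b,\rho,1/\rho$ are bounded, (5.2)–(5.4) give

$$\begin{gathered}2\hat z_1=(\alpha^{-1}j^-n,\ ce^+)+O(1),\qquad2\rho\hat z_2=(-\alpha^{-1}j^-n,\ ce^+)+O(1),\\\alpha^{-1}j^+j^-+c\,e^+\cdot e^-=O(1).\end{gathered}\tag{5.5}$$

Fix $n$ with $j_1j_2\neq0$, and with $n\ne\pm e_2$ for type (II). Then $a$ and $b$ are bounded, $c\to\infty$, and $\alpha c\to0$. Indeed, for type (II) we have $a\le1/(\gamma n_1^2)$ and $\beta\le c\le\beta/n_1^2$. Hence $\rho\to|j_1/j_2|$.

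If $j_1j_2<0$, then $\alpha\pi_nZ\to(n\otimes j,0)$. This gives the move

$$Z\succ(E-s\,n\otimes j,\ D),\tag{5.6}$$

which changes $G$ into $G-s\,j\otimes j$.

If $j_1j_2>0$, put $w_i=E_i^\tau/j_i$, $w=(w_1+w_2)/2$, and $\theta=w\cdot(w_1-w_2)/2$. Then $e^+\to2j_1w$, and the last relation in (5.5) gives $j^-/(\alpha c)\to-2\theta j_1$. Thus $c^{-1}\pi_nZ\to(-\theta\,n\otimes(j_1,-j_2),\ w\otimes j)$, and

$$Z\succ\big(E+s\theta\,n\otimes(j_1,-j_2),\ D-s\,w\otimes j\big).\tag{5.7}$$

This move changes $G$ into $G-s|w|^2j\otimes j$. By closedness, (5.6) and (5.7) hold also for $n=\pm e_2$.

The third move is

$$Z\succ(E,\ D-s\,\vartheta\otimes E^T\vartheta),\tag{5.8}$$

which changes $G$ into $G-s\,E^T\vartheta\otimes E^T\vartheta$. It holds in the following cases.

- For type (II), with $\vartheta=e_1$, provided $E_1\cdot e_1>0$ and $E_2\cdot e_1>0$. Indeed, for $n=e_2$ we have $b=0$, $c=\gamma$, and $\alpha c\to\infty$. So $\rho\to(E_1\cdot e_1)/(E_2\cdot e_1)$ and $c^{-1}\pi_nZ\to(0,\vartheta\otimes E^T\vartheta)$.
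- For type (I), with $\vartheta$ the unit bisector of $E_1$ and $E_2$, provided $E_1,E_2,D_1,D_2$ lie in a plane. Since $N\ge3$, near $Z$ we can choose $n$ continuously, orthogonal to $D_1$ and $D_2$. Then $j=0$, $\rho=|E^\tau_1|/|E_2^\tau|$, and $\beta^{-1}\pi_n$ converges to $(0,(e^+/2,e^+/2\rho))$. At $Z$ this is $(0,\vartheta\otimes E^T\vartheta)$.

All three moves are subject to the new $G$ being positive definite.

*Step 2. Reduction to a plane.* By (5.6) and closedness, $Z\succ(E-v\otimes D^Tv,D)$ whenever the two components of $D^Tv$ have a nonpositive product and the new $G$ is positive definite.

Let $W$ be the span of $D_1,D_2$. Take $v=v_0/\varepsilon+\varepsilon v_1$, where $v_0\perp W$ and $D^Tv_1$ is the $i$th basis vector of $\mathbf R^2$, and let $\varepsilon\to0$. This subtracts $v_0$ from $E_i$ and changes nothing else. So we may assume that $E_1,E_2\in W$.

From now on all pairs lie in $W$, which we orient so that $\det D>0$. Such a pair is determined by $D$ and $G$, and $\det E\,\det D=\det G$. We already know that, for fixed $D$, we may subtract from $G$ any matrix $j\otimes j$ with $j_1j_2\le0$.

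*Step 3. For fixed $G$ we may replace $D$ by $DM$, for any $M\in SL(2)$.* Use (5.7) with $n\in W$. The vector $w$ is parallel to $v=D_1/j_1-D_2/j_2$, since both lie in $W\cap n^\perp$, and

$$w\cdot v=\tfrac12\big(G_{11}/j_1^2-G_{22}/j_2^2\big).$$

So $w$ vanishes and changes sign when the direction of $j$ crosses that of $h=(\sqrt{G_{11}},\sqrt{G_{22}})$. Let the direction of $j$ tend to that of $h$ from either side, and let $s\to\infty$ so that $sw$ converges. Then $s|w|^2\to0$. By closedness we may, for fixed $G$, multiply $D$ on the right by

$$I+\lambda\,(1/h_1,-1/h_2)\otimes h,\qquad\lambda\in\mathbf R.$$

These matrices form a unipotent subgroup of $SL(2)$, determined by the direction of $h$.

By Step 2 we may multiply $G_{11}$ or $G_{22}$ by $1-\varepsilon$. Doing so alternately, we switch between two different unipotent subgroups. Two such subgroups are simultaneously conjugate to the upper and lower triangular ones, so every $M\in SL(2)$ is an alternating product of four of their elements. Three switches are therefore enough, and the claim follows as $\varepsilon\to0$.

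*Step 4. Conclusion.* By Step 3, any two pairs with the same $G$ and the same $\det E$ are related by $\succ$. Given $j$ with positive components, we can thus arrange that $E^T\vartheta$ is a positive multiple of $j$ before applying (5.8). For type (II) we prescribe the first row of $E$, and for type (I) the ratio $|E_1|/|E_2|$. Afterwards we can return to the original $E$.

Using closedness once more, we see that $G$ may be replaced by any positive definite matrix $G-j\otimes j$,

- keeping $\det D$ fixed, if $j_1j_2\le0$;
- keeping $\det E$ fixed, if $j_1j_2\ge0$.

A suitable multiple $j$ of $(h_1,\pm h_2)$ makes $G$ diagonal. After that, each diagonal entry may be decreased with either determinant fixed. We first make $G$ a multiple of $I$ and choose $\varepsilon<1/2$ with $\varepsilon^2<\min\{\det E,\det D\}$. We decrease the multiple with $\det D$ fixed until $\det E=\varepsilon^2$, and then with $\det E$ fixed until $\det D=\varepsilon^2$. Now $G=\varepsilon^2I$. By Step 3 we can take $D^TD=\varepsilon^2I$, and then $E=D$. □

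**LEMMA 5.4.** *Let $\mathcal F\subset\mathcal Z$ be compact. There is $\eta>0$ such that, if $K$ is $\eta$-wide, then $\mathcal F$ is contained in an open set $\mathcal U\subset\mathcal Z$ with the following properties:*

(i) *$\mathcal U$ is invariant under the maps $S_{n,t}$ and under multiplication of each column by a positive number;*

(ii) *every $Z\in\mathcal U$ belongs to $\mathcal S(\{Z'\})$ for arbitrarily small $Z'\in\mathcal U$;*

(iii) *there is $c$ such that $|Z|^2\le c\operatorname{tr}G(Z)$ on $\mathcal U$.*

*Proof.* Let $V$ be an open neighborhood of $\mathcal F\cup\mathcal Z_0$ with compact closure in $\mathcal Z$. By Lemma 5.3 and compactness, there is $\eta$ such that, for $\eta$-wide $K$,

$$V\subset\bigcup_{0<\varepsilon<1/2}\mathcal S(\varepsilon V).$$

Let $\mathcal U$ be obtained from $\mathcal S(V)$ by multiplying the columns by arbitrary positive numbers. It is open and satisfies (i). Iterating the above inclusion gives (ii).

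For $c$ large, $|z_i|^2\le c\,E_i\cdot D_i$ holds on $V$ and on $\mathcal K$. The left side is convex and the right side is affine along $\Lambda_n$. So the inequality is preserved by the maps $S_{n,t}$, and (iii) follows. □

We now fix $K$ and $\mathcal U$ as in this lemma. A *field* on an open set $O$ is a map $Z=(\nabla y,\nabla p,D_1,D_2):O\to\mathcal U$, where $y,p,D_i$ are smooth and $\operatorname{div}D_i=0$. A *variation* of it is a field whose $y,p,D_i$ differ from these only in a compact subset of $O$.

The symmetry of $G$ is a nonlinear constraint, which variations must respect exactly. It becomes linear when $y$ and $p$ are used as coordinates.

**LEMMA 5.5.** *Let $[Z^-,Z^+]\subset\mathcal U$ be a segment with $Z^+-Z^-\in\Lambda_n$. Let $\bar Z=\lambda^-Z^-+\lambda^+Z^+$, where $\lambda^\pm>0$ and $\lambda^-+\lambda^+=1$. Given neighborhoods $V^\pm$ of $Z^\pm$ and $\varsigma>0$, there is a neighborhood $V$ of $\bar Z$ with the following property. Every field with values in $V$ on a bounded open set $O$ has a variation $Z'$ which stays at distance less than $1$ from the segment and satisfies*

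$$|\{Z'\in V^\pm\}|\ge(\lambda^\pm-\varsigma)|O|.$$

*Proof. Step 1. The segment in the new variables.* Since $Z^\pm\in\mathcal Z$, we can write $D^\pm=A^\pm E^\pm$ with $A^\pm$ symmetric and positive definite. (Add to $DG^{-1}D^T$ the projection on the orthogonal complement of $E_1,E_2$.)

Complete $E^-$ to an invertible matrix $\mathbf E^-$ of order $N$. Define $\mathbf E^+=\mathbf E^-+n\otimes\mathbf a$ by the condition $n^TA^+\mathbf E^+=n^TA^-\mathbf E^-$. Its first two columns are those of $E^+$. It is invertible: if $\mathbf E^+x=0$, then $\mathbf E^-x$ is parallel to $n$ and $A^-\mathbf E^-x\cdot n=0$, so that $x=0$.

Let $(\mathbf E(t),\mathbf D(t))$ be the affine path which equals $(\mathbf E^\pm,A^\pm\mathbf E^\pm)$ at $t^\pm=\pm\lambda^\mp$. Its first two columns describe the given segment, with $\bar Z$ at $t=0$. The matrix $\mathbf E^T\mathbf D$ is affine in $t$, and it is symmetric and positive definite at both ends. So it has these properties on $[t^-,t^+]$, and $\mathbf E(t)$ is invertible there.

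Put $\nu=\mathbf E(0)^{-1}n$. Rescaling $n$ and $\mathbf a$, we assume $|\nu|=1$. With $\kappa=\mathbf a\cdot\nu$ we have

$$\det\mathbf E(t)=(1+\kappa t)\det\mathbf E(0),\qquad\mathbf E(t)\nu=(1+\kappa t)n.$$

In terms of $s=t/(1+\kappa t)$, it follows that

$$\mathbf E(t)^{-T}=\mathbf E(0)^{-T}+s\,w\otimes\nu,\qquad\frac{\mathbf E(t)^T\mathbf D(t)}{\det\mathbf E(t)}=\frac{\mathbf E(0)^T\mathbf D(0)}{\det\mathbf E(0)}+s\,\Sigma,\tag{5.9}$$

where $w=-\mathbf E(0)^{-T}\mathbf a$ and $\Sigma$ is symmetric. Moreover $\Sigma\nu=0$, because $n^T\mathbf D(t)$ is constant. The end values $s^\pm$ have mean zero for the weights $\tilde\lambda^\pm=\lambda^\pm(1+\kappa t^\pm)$, which add up to $1$.

*Step 2. The change of variables.* We can fill $O$, up to a set of arbitrarily small measure, with finitely many disjoint balls. So we assume that $O$ is a ball. If $V$ is small, the map

$$\zeta(x)=\big(y(x),\,p(x),\,\mathbf E_3(0)\cdot x,\dots,\mathbf E_N(0)\cdot x\big)$$

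has a Jacobian matrix close to $\mathbf E(0)^T$, and so it is a diffeomorphism onto an open set $O'$. Let $X$ be its inverse, $F$ the Jacobian matrix of $X$, and $\tilde D=(\det F)F^{-1}(D\circ X)$. By the Piola identity, the columns of $\tilde D$ are divergence free. The upper $2\times2$ block of $\tilde D$ is $(\det F)G$, which is symmetric.

Conversely, a diffeomorphism $X:O'\to O$ and a matrix $\tilde D$ with these two properties define $y$, $p$, and divergence free $D_i$, with $G$ symmetric. The corresponding pair is a continuous function of $(F,\tilde D)$, namely

$$E_i=F^{-T}e_i,\qquad D=F\tilde D/\det F.\tag{5.10}$$

*Step 3. The oscillation.* For a scalar function $\phi$, the matrix

$$\mathcal L\phi=(\partial_\nu^2\phi)\,\Sigma-(\Sigma\nabla\partial_\nu\phi)\otimes\nu-\nu\otimes(\Sigma\nabla\partial_\nu\phi)+(\Sigma:\nabla^2\phi)\,\nu\otimes\nu$$

is symmetric and divergence free. If $\phi=h(\nu\cdot\zeta)$, it equals $h''\Sigma$.

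Choose $h$ smooth and periodic, with $s^-\le h''\le s^+$, and with $h''=s^\pm$ on fractions of the period close to $\tilde\lambda^\pm$. Choose $\chi\in C_c^\infty(O';[0,1])$ equal to $1$ on most of $O'$. Put $\phi_\varepsilon=\varepsilon^2\chi(\zeta)h(\nu\cdot\zeta/\varepsilon)$, and define

$$X_\varepsilon=X+(\partial_\nu\phi_\varepsilon)\,w,\qquad\tilde D_\varepsilon=\tilde D+(\mathcal L\phi_\varepsilon\,e_1,\ \mathcal L\phi_\varepsilon\,e_2).$$

Up to terms of order $\varepsilon$, this adds $\chi h''w\otimes\nu$ to $F$ and the first two columns of $\chi h''\Sigma$ to $\tilde D$. So, if $V$ and then $\varepsilon$ are small enough, the new values stay as close as we wish to the path (5.9), with parameter $s=\chi h''$.

In particular, $X_\varepsilon$ is a local diffeomorphism. It equals $X$ outside a compact set and is uniformly close to $X$. So it is a proper map from $O'$ to the ball $O$, hence a covering, and hence a diffeomorphism.

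By (5.10) we obtain a variation with values close to the segment, and therefore in $\mathcal U$. It lies in $V^\pm$ at the images of the points where $\chi=1$ and $h''=s^\pm$. There the Jacobian determinant of $X_\varepsilon$ is close to that of $X$ divided by $1+\kappa t^\pm$. This turns the fractions $\tilde\lambda^\pm$ of $O'$ into the fractions $\lambda^\pm$ of $O$, up to an error which we can make smaller than $\varsigma$. □

*Proof of Theorem 5.1.* Apply Lemma 5.4 to

$$\mathcal F=\{(E,BE):|E_1|=|E_2|=1,\ |E_1\cdot E_2|\le1-\delta,\ \delta I\le B\le\delta^{-1}I\}.$$

The functions $y$ and $p$ solve the homogeneous equation in $\omega$, so they are smooth there. By (b), $Z^A=(\nabla y,\nabla p,A\nabla y,A\nabla p)$ is a field on $\omega$.

*Step 1. Local approximation of $\mathcal K$.* For $Z\in\mathcal U$, let $\Phi(Z)$ be the infimum of the numbers $c>0$ with the following property: there is a neighborhood $V$ of $Z$ such that every field with values in $V$ on a bounded open set $O$ has a variation $Z'$ with

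$$\int_O\operatorname{dist}(Z',\mathcal K)\,dx\le c|O|.$$

Clearly $0\le\Phi(Z)\le\operatorname{dist}(Z,\mathcal K)\le|Z|$.

In the situation of Lemma 5.5 we have

$$\Phi(\bar Z)\le\lambda^-\Phi(Z^-)+\lambda^+\Phi(Z^+).$$

To see this, take disjoint open neighborhoods $V^\pm$ associated with constants close to $\Phi(Z^\pm)$, apply the lemma, and vary again on the open sets $\{Z'\in V^\pm\}$. The remaining set has measure at most $2\varsigma|O|$, and $Z'$ is bounded on it independently of $\varsigma$.

Apply this inequality to the segment from $Z$ to $S_{n,t'}Z$ and let $t'\to1$. Since $\Phi(S_{n,t'}Z)\to0$, we get $\Phi(S_{n,t}Z)\le\Phi(Z)$. Lemma 5.4(ii) now shows that $\Phi=0$ on $\mathcal U$.

*Step 2. Baire category.* Let $\mathcal X_0$ be the set of variations of $Z^A$ in $\omega$. Integration by parts shows that $\int_\omega\operatorname{tr}G\,dx$ is the same for all of them. By Lemma 5.4(iii), $\mathcal X_0$ is bounded in $L^2(\omega)$. Its weak closure $\mathcal X$ is therefore a compact metrizable space.

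Let $Z\in\mathcal X_0$ and $l\in\mathbf N$. Choose finitely many disjoint open cubes in $\omega$, of diameter less than $1/l$, such that the integral of $|Z|$ over the rest of $\omega$ is less than $1/l$. Take them so small that, on each one, $Z$ has its values in a neighborhood given by Step 1 for $c=1/l$. Varying $Z$ in each cube, we get $Z_l\in\mathcal X_0$ with

$$\int_\omega\operatorname{dist}(Z_l,\mathcal K)\,dx\le(1+|\omega|)/l.$$

The difference $Z_l-Z$ is bounded in $L^2$, vanishes outside the cubes, and has mean zero on each cube. So $Z_l\rightharpoonup Z$. By a diagonal argument, every $Z\in\mathcal X$ is the weak limit of a sequence in $\mathcal X_0$ whose distance to $\mathcal K$ tends to zero in $L^1$.

The $L^2$ norm is lower semicontinuous on $\mathcal X$, so its points of continuity are dense. At such a point the above sequence converges strongly, and hence $Z\in\mathcal K$ a.e. in $\omega$.

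*Step 3. The designs.* Take points of continuity $Z_l$ converging weakly to $Z^A$, and extend them by $(\nabla y,\nabla p,A\nabla y,A\nabla p)$ outside $\omega$. By (a) and measurable selection,

$$Z_l=(\nabla y_l,\nabla p_l,A_l\nabla y_l,A_l\nabla p_l),$$

where $A_l\in M(\Omega)$ equals $A$ outside $\omega$ and satisfies (5.1) for $y_l,p_l$.

Since $Z_l\in\mathcal X$, the functions $y_l-y$ and $p_l-p$ belong to $H^1_0(\omega)$, and the divergences of the two fluxes in $\Omega$ are unchanged. Also $J'(y_l)=J'(y)$, by the hypothesis on $J$. So $y_l$ and $p_l$ are the state and the adjoint state of $A_l$, and $A_l$ is critical.

A subsequence $H$-converges to some $A^*\in M(\Omega)$. The weak convergence of $Z_l$ gives $A^*\nabla y=A\nabla y$ and $A^*\nabla p=A\nabla p$.

Finally, let $x\in\omega$. The set $K$ contains a matrix $B$ having $\nabla y/|\nabla y|\pm\nabla p/|\nabla p|$ as eigenvectors, with eigenvalues $\beta$ and $\alpha$, respectively. By (b),

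$$B\nabla y\cdot\nabla p\ge(\beta\delta/2-\alpha)|\nabla y||\nabla p|,\qquad A^*\nabla y\cdot\nabla p\le\delta^{-1}|\nabla y||\nabla p|.$$

If $\eta$ is small enough, (5.1) therefore fails for $A^*$ a.e. in $\omega$. □

## 6. Applications

**A descent method.** Given a design $A_l$, choose measurable $B_l(x)$ and $\xi_l(x)$ which attain $g(A_l,C_l)$. Let $A_{l+1}$ be the laminate (3.2) of $A_l$ and $B_l$ in the direction $\xi_l$, with the constant $t\in[0,1]$ which minimizes the cost.

**COROLLARY 6.1.** *For every initial design we have $\mathcal R(A_l)\to0$. If $N=2$ and $K$ is invariant by rotations, every $H$-limit of a subsequence of $A_l$ is critical.*

*Proof.* Write $\mathcal J(A)$ for the cost of $A$. The hypothesis on $J'$ makes it bounded and uniformly continuous on bounded sets. The states are Lipschitz functions of $A$ for the $L^\infty$ norm, and

$$\langle J'(y),y'-y\rangle=-\sum_i\int_\Omega(A'-A)\nabla y'_i\cdot\nabla p_i\,dx.$$

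Hence, uniformly in $A,A'\in M(\Omega)$,

$$\mathcal J(A')=\mathcal J(A)-\int_\Omega C:(A'-A)\,dx+o(\|A'-A\|_\infty).$$

So $\mathcal J(A_{l+1})\le\mathcal J(A_l)-t\mathcal R(A_l)+o(t)$ for every $t$, uniformly in $l$. The sequence $\mathcal J(A_l)$ is nonincreasing and bounded below. Letting $l\to\infty$ and then $t\to0$, we get $\mathcal R(A_l)\to0$. Theorem 4.1 gives the last assertion. □

**An identification problem.** The hypotheses of Theorem 5.1 can be met in a least squares problem with bounded data.

**COROLLARY 6.2.** *There is $\eta>0$, depending only on $N$, with the following property. Let $K$ be of type* (I) *with $\beta/\alpha\ge\eta^{-3}$, or of type* (II) *and $\eta$-wide. Let $\omega$ be a ball with $\bar\omega\subset\Omega$. Then there are $f,z\in L^\infty(\Omega)$ such that, for*

$$J(y)=\int_{\Omega\setminus\omega}|y-z|^2dx,$$

*a sequence of critical designs $H$-converges to a design which violates (5.1) a.e. in $\omega$.*

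*Proof.* Take $\eta$ from Theorem 5.1 with $\delta=1/2$. Multiplying $K$ and $f$ by the same constant, we may assume that $K$ is $\eta$-wide. Let $\omega=\{|x|<r\}$, and set $A=I$, $y=x_1$, and $p=x_2$ in $\omega$.

For $n=x/|x|$, write $\pi_n(e_1,e_2,e_1,e_2)=(\hat E,\hat D)$. Then $\hat E_i=e_i+a_i(n)n$, where $a_i$ is smooth. The segment $[e_i,\hat E_i]$ does not contain $0$. Indeed, $G$ is positive definite before the end point, and $\hat E_i=0$ would give $\hat D_i=0$, hence $e_i^\tau=0$ and $e_i\cdot n=0$.

We extend $y$ and $p$ through three thin concentric shells around $\omega$.

- In the first shell, we put $y=x_1+a_1(n)\psi(|x|-r)$ and $p=x_2+a_2(n)\psi(|x|-r)$. Here $\psi$ is smooth and supported in $[0,\varepsilon]$, with $\psi(0)=0$, $\psi'(0)=1$, and $-\varepsilon\le\psi'\le1$. For small $\varepsilon$ the gradients stay near the segments $[e_i,\hat E_i]$, so they do not vanish.
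- In the second shell, we put $y=x_1$ and $p=x_1\cos\theta(|x|)+x_2\sin\theta(|x|)$, where $\theta$ goes smoothly from $\pi/2$ to $0$. The gradient of $p$ does not vanish, since $p$ is a component of a diffeomorphism.
- In the third shell, we cut off $y=p$ smoothly to zero.

Outside $\omega$, put $\rho=(\Delta\nabla y\cdot\nabla y/\Delta\nabla p\cdot\nabla p)^{1/2}$, where $\Delta=A_+-A_-$, and put $\rho=1$ beyond the second shell. As in Lemma 5.2, choose a measurable $A$ with values in $K$ such that

$$A(\nabla y\pm\rho\nabla p)=A_\pm(\nabla y\pm\rho\nabla p).$$

Then (5.1) holds outside $\omega$. The fluxes $A\nabla y$ and $A\nabla p$ are smooth there up to $\partial\omega$, where they equal $\hat D_1$ and $\hat D_2$. Their normal components are therefore continuous across $\partial\omega$.

Hence $f=-\operatorname{div}A\nabla y$ and $\tilde f=-\operatorname{div}A\nabla p$ are bounded functions which vanish in $\omega$. With $z=y-\tilde f/2$, the function $p$ is the adjoint state, and Theorem 5.1 applies. □

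**Small contrast.** The ratio $\beta/\alpha$ in Corollary 6.2 cannot be arbitrary.

**PROPOSITION 6.3.** *Let $k=1$, and let $K$ be of type* (I) *with $\beta<2\alpha$. If $A_l$ $H$-converges to $A$ and $\mathcal R(A_l)\to0$, then $A$ is critical.*

*Proof.* Put $m_\pm=(\beta\pm\alpha)/2$, so that $m_+>3m_-$. The last inequality in the proof of Lemma 5.2, with $\rho=|E_1|/|E_2|$, shows that on $\mathcal K$

$$D_1=m_+E_1+m_-|E_1|u_2,\qquad D_2=m_+E_2+m_-|E_2|u_1.$$

Here $u_i=E_i/|E_i|$ if $E_i\neq0$. If $E_i=0$, the formulas hold with some $|u_i|\le1$, because $|B-m_+I|\le m_-$ in operator norm.

By Proposition 3.2(ii), the Young measure of $(\nabla y_l,\nabla p_l,A_l\nabla y_l,A_l\nabla p_l)$ at a.e. point is supported in $\mathcal K$. Its mean is $(\bar E,\bar D)=(\nabla y,\nabla p,A\nabla y,A\nabla p)$. If $\bar E_1=0$ or $\bar E_2=0$, (5.1) is trivial. Otherwise we rescale the columns so that $|\bar E_i|=1$.

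The div-curl lemma and lower semicontinuity give $\langle(E_i-\bar E_i)\cdot D_i\rangle\le0$. Moreover,

$$\big||E_1|u_2-\bar E_2\big|\le|E_1-\bar E_1|+2|E_2-\bar E_2|.$$

With $s_i=\langle|E_i-\bar E_i|^2\rangle^{1/2}$, these two facts give $m_+s_1\le m_-(s_1+2s_2)$, and symmetrically $m_+s_2\le m_-(s_2+2s_1)$. Adding them, we find $s_1=s_2=0$. So the measure is a Dirac mass, and $(\bar E,\bar D)\in\mathcal K$. □

*Remark 6.4.* The inequalities (4.4) are supporting line forms of the concavity properties by which Francfort and Murat [8] describe planar $H$-closed sets invariant by rotations. The proof of Theorem 4.1 also uses the weak continuity of the determinant of two fluxes, which has no analogue for two states when $N\ge3$. Correspondingly, the only move in Lemma 5.3 which needs type (I) or (II) is (5.8).

*Remark 6.5.* We have not determined the smallest contrast at which stability fails for $N\ge3$. Corollary 6.2 shows that even a zero residual does not make the $H$-limit critical, but it does not show that the particular method of Corollary 6.1 produces such a sequence. Problems in which the local proportions of the materials are additional controls are not covered by our results.
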